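\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}[theorem]{Algorithm}
\def\R{\mathbb{R}}
\def\Rmax{\mathbb{R}_{\max}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}
\def\K{\mathcal{K}}
\def\F{\mathcal{F}}
\def\x{\bm{x}}

\title{Max-plus linear systems with independent random delays:\\ nonparametric identification by convex optimization\\ at a nearly parametric rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify the system $\x(k)=A(k)\otimes\x(k-1)$ from one orbit of length $N$. The $d\times d$ matrices $A(k)$ are i.i.d., the entries within each row are independent, and each entry is either $-\infty$ or has an arbitrary unknown law on a known interval $[0,R]$. A convex program, solvable in polynomial time, returns a system of the same kind. Averaged along the orbit, its one-step distribution functions have integrated squared error $O(Rd\log^3N/N)$ per coordinate. This is minimax optimal up to the logarithmic factor, and it needs no smoothness, irreducibility or mixing. The result extends to systems with feedback inputs. When all entries are independent and the state fluctuates, the individual delay laws are recovered at rate $N^{-1/2}$, up to logarithms, on the range where they are visible in the dynamics. Assuming the hypergraphic planted clique conjecture, the underlying regression bound is unattainable in polynomial time if the entries of a row share a random delay.
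\end{abstract}

\section{Introduction}

We work in $\Rmax=\R\cup\{-\infty\}$, where $a\oplus b=\max\{a,b\}$ and $a\otimes b=a+b$, so that $\bm a\otimes\x=\max_j(a_j+x_j)$ for vectors. Fix a known $R>0$. A law on $\Rmax$ is \emph{admissible} if it is concentrated on $[0,R]$ or is the point mass at $-\infty$. We describe it by its distribution function on $\R$, which is identically $1$ in the second case. Atoms and deterministic values are allowed. Our subject is the following regression problem, in which the noise is inside the maximum.

\begin{problem}\label{prob}
Let $(\F_k)_{k\ge0}$ be a filtration. For $k=1,\dots,N$ we observe an $\F_{k-1}$-measurable vector $\x_k\in\R^d$ and the number
$$y_k=\bm a(k)\otimes\x_k .$$
The unobserved vector $\bm a(k)$ is $\F_k$-measurable and independent of $\F_{k-1}$. Its entries are independent, with unknown admissible laws $F_1,\dots,F_d$, not all at $-\infty$. We seek admissible laws $\hat F_1,\dots,\hat F_d$ that reproduce the conditional law of $y_k$.
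\end{problem}

The design points $\x_k$ may depend on earlier data in any way, and we are not told which index attains the maximum. By independence,
\begin{equation}\label{prod}
\P(y_k\le t\mid\F_{k-1})=F(t|\x_k),\qquad\text{where }F(t|\x)=\prod_{j=1}^dF_j(t-x_j).
\end{equation}
We define $\hat F(t|\x)$ in the same way and measure the error at $\x$ by
\begin{equation}\label{loss}
H(\x)=\int_\R\Big(\sqrt{\hat F(t|\x)}-\sqrt{F(t|\x)}\Big)^2dt\ \ge\ \frac14\int_\R\big(\hat F(t|\x)-F(t|\x)\big)^2dt .
\end{equation}

\subsection{System identification}

Max-plus matrices with random entries are the standard model of a stochastic timed event graph \cite{bcoq}.

\begin{example}\label{procs}
Each of $d$ processors works in rounds. Processor $i$ starts round $k$, at time $x(k)_i$, as soon as it holds the round $k-1$ results of all the processors it depends on. Processor $j$ takes a random time $b_j(k)$ to produce its result, which then takes a random time $c_{ij}(k)$ to reach $i$. Hence
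\begin{equation}\label{system}
\x(k)=A(k)\otimes\x(k-1),
\end{equation}
where $a_{ij}(k)=b_j(k)+c_{ij}(k)$ if $i$ depends on $j$, and $a_{ij}(k)=-\infty$ otherwise. If the $b$'s and $c$'s are independent, so are the entries within each row. A log of start times shows when each processor was released, but not which message it was waiting for. From such a log, each row of $A$ is an instance of Problem~\ref{prob}.
\end{example}

Identification methods for stochastic max-plus systems, such as \cite{vdb,far}, fit a parametric model by non-convex programming. Hook \cite{hook} studied a fixed matrix with Gaussian noise added after the maximum. He reduced its identification to max-plus $2$-norm regression, and proved that even recognizing a local minimum of that problem is NP-hard. He asked for efficient algorithms with performance guarantees, and for a regression approach to Petri net noise models and to control inputs. He also observed experimentally that an entry is estimated well when it often attains the maximum. We know of no earlier finite-sample guarantee for identifying \eqref{system} with unknown delay laws.

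The closest statistical work is on competing risks. Taking logarithms in \eqref{prod} gives a time-reversed additive hazard model \cite{aalen} with $d$ time scales. For two time scales, Hiabu, Nielsen and Scheike \cite{hns} proved asymptotic $\sqrt N$-consistency. They assume independent subjects, absolutely continuous hazards and an invertibility condition on the design. Identification from variation in the shifts is familiar from the Roy model \cite{hh}. Finite-sample nonparametric results for auctions \cite{bmm,cdiz} use the identity of the winner. Zhou \cite{zhou} learns unknown slopes in a related self-selection model from independent samples.

\subsection{This paper's contribution}

We answer Hook's questions for systems with bounded delays that are independent within each row. The step is to replace the $2$-norm residual with one that is convex in the functions $-\log F_j$. Our main result, Theorem~\ref{main}, says that its minimizer satisfies
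$$\frac1N\sum_{k=1}^NH(\x_k)=O\Big(\frac{Rd\log^3N}{N}\Big)$$
with high probability, for every design and all admissible laws. The order $Rd/N$ cannot be improved, even if each law has one unknown parameter and the maximizing index is revealed. Thus $d$ unknown distribution functions, seen only through a maximum, cost no more than $d$ unknown numbers, up to logarithms.

The usual entropy bounds for monotone functions would give only $N^{-2/3}$. We get more by splitting the step function $\one[y_k\le t]$ into smooth bumps of width $2^{-\ell}R$. Smoothing commutes with the shifts $x_{kj}$. At level $\ell$ the model therefore has about $d2^\ell$ parameters whatever the design, while the bump has mass about $2^{-\ell}R$. Each of the $O(\log N)$ levels then costs about $Rd$. Within a level we use the classical exponential moment argument for Hellinger distance, see \cite{zhang}.

Section~2 gives the algorithm, the main bound, a bound at new design points and two lower bounds. The second lower bound is conditional, and shows that independence within a row matters computationally. Section~3 treats single orbits and control inputs. It also recovers individual entries, which gives a quantitative counterpart of Hook's observation in our model.

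\section{Max-plus regression with random entries}

Throughout, $N\ge3$, $L=\log N$, $0<\delta<1$, and $C$ denotes absolute constants that may change from line to line. Theorems are stated for general $R$. In the algorithm and in the proofs of Sections~2.1--2.4 we rescale time so that $R=1$.

\subsection{A convex residual}

Let $K=2^n$ with $N\le K<2N$. Let $\K$ be the set of non-increasing functions $[0,\infty)\to[0,L]$ that are constant on each cell $[(i-1)/K,i/K)$ and vanish on $[1,\infty)$. For non-empty $J\subseteq\{1,\dots,d\}$ and $f=(f_j)_{j\in J}\in\K^J$, put
$$m_J(\x)=\max_{j\in J}x_j,\qquad f(t|\x)=\sum_{j\in J}f_j(t-x_j)\quad\text{for }t\ge m_J(\x).$$
Define the \emph{residual}
\begin{equation}\label{resid}
\Phi_J(f)=\sum_{k=1}^N\int_{m_J(\x_k)}^{m_J(\x_k)+1}\Big(\one[y_k\le t]\,f(t|\x_k)+e^{-f(t|\x_k)}\Big)dt .
\end{equation}
This is the Poisson loss for predicting the indicators $\one[y_k\le t]$ by $e^{-f(t|\x_k)}$, and it is convex in $f$. For $d=1$ the minimizer gives the empirical distribution function of $y_k-x_k$, up to gridding and truncation.

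\begin{algo}\label{alg}\normalfont\
\begin{enumerate}
\item Set $\hat J=\{j:\ \min_k(y_k-x_{kj})\ge0\}$.
\item Find $\hat f\in\K^{\hat J}$ with $\Phi_{\hat J}(\hat f)\le\min\Phi_{\hat J}+d$.
\item For $j\in\hat J$, return $\hat F_j(s)=e^{-\hat f_j(s)}$ for $s\ge0$ and $\hat F_j(s)=0$ for $s<0$. For $j\notin\hat J$, return the point mass at $-\infty$.
\end{enumerate}
\end{algo}

Step 1 reads off the signs of the principal solution of the max-plus system \cite{butk}. Let $J_*$ be the set of indices whose entries are finite. These entries are non-negative, so $J_*\subseteq\hat J$.

Step 2 has at most $dK$ variables, namely the values of the $f_j$ on the cells. Their feasible set has squared diameter at most $dKL^2$. By Cauchy--Schwarz the Hessian of $\Phi_{\hat J}$ has norm at most $Nd/K\le d$. Hence $\lceil dKL^2\rceil$ projected gradient steps of size $1/d$ suffice \cite[Thm.~10.21]{beck}. Each integrand in \eqref{resid} is a step function with $O(dK)$ breakpoints, which we sort once, so a gradient costs $O(NdK)$. Projection is isotonic regression followed by clipping. The total is $O(d^2N^3\log^2N)$ arithmetic operations and exponentials.

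\begin{theorem}\label{main}
In Problem~\ref{prob}, with probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
$$\sum_{k=1}^NH(\x_k)\le CR\big(d\log^3N+\log(1/\delta)\big).$$
\end{theorem}

At a design point the true and fitted laws lie in a common interval of length $2R$. By \eqref{loss}, their squared $1$-Wasserstein distance is at most $8RH(\x_k)$. So is the squared error in the conditional mean of $y_k$.

\subsection{Splitting by scale}

We use two standard martingale bounds.

\begin{lemma}\label{mart}
Let $Z_1,\dots,Z_N$ be real random variables adapted to a filtration $(\mathcal G_k)$, and write $\E_k=\E(\,\cdot\mid\mathcal G_{k-1})$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $\E_ke^{-Z_k}<\infty$ for all $k$, then $-\sum_kZ_k\le\sum_k\log\E_ke^{-Z_k}+\log(1/\delta)$.
\item[(b)] If $0\le Z_k\le b$ for all $k$, then $\sum_k\E_kZ_k\le2\sum_kZ_k+2b\log(1/\delta)$.
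\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply Markov's inequality to $\prod_ke^{-Z_k}/\E_ke^{-Z_k}$, which has mean one. For (b), apply (a) to $Z_k/b$ and use $e^{-z}\le1-z/2$ on $[0,1]$.
\end{proof}

Let $r=\lceil10L\rceil$, and let $\rho_0$ be the density of $1+(U_1+\dots+U_r)/r$, where the $U_i$ are independent and uniform on $[0,1]$. It is supported on $[1,2]$, has mean $3/2$, and its Fourier transform satisfies $|\hat\rho_0(\omega)|\le(2r/|\omega|)^r$. Put $\rho_\ell(u)=2^\ell\rho_0(2^\ell u)$ for $1\le\ell\le n$, and let $\rho_{n+1}$ be the point mass at $0$. With $S_\ell$ the distribution function of $\rho_\ell$, define
$$\kappa_\ell=S_\ell-S_{\ell-1},\qquad\mu_\ell=\int\kappa_\ell,\qquad\ell=1,\dots,n+1 .$$
Each $\kappa_\ell$ takes values in $[0,1]$ and is supported in $[0,2^{2-\ell}]$. Also
\begin{equation}\label{part}
\sum_{\ell=1}^{n+1}\kappa_\ell=1\ \text{ on }[0,1],\qquad\mu_\ell=\tfrac32\,2^{-\min\{\ell,n\}} .
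\end{equation}
For a probability kernel $\psi$ write $(\psi\star g)(s)=\int g(s+u)\,\psi(du)$. All our kernels look only to the right of $s$.

\begin{lemma}\label{net}
For $1\le\ell\le n+1$ there is a set $\K_\ell\subseteq\K$ with $\log|\K_\ell|\le C2^\ell L^2$ and the following property. Every $g\in\K$ has a representative $g'\in\K_\ell$ such that
$$\sup_{s\ge0}|\psi\star g-\psi\star g'|(s)\le1/N\qquad\text{for each }\psi\in\{\kappa_\ell/\mu_\ell,\ \rho_\ell,\ \rho_{\ell-1}\}.$$
\end{lemma}
\begin{proof}
For $\ell=n+1$, round the $K$ values of $g$ down to multiples of $1/N$.

Let $\ell\le n$ and $V=4r2^\ell$. Extend $g|_{[0,4)}$ with period $4$, and let $c_q(g)$ be its Fourier coefficients. Partition $\K$ by rounding the coefficients with $|q|\le V$, so that within a class each of them varies by at most $1/(6NV)$. The logarithm of the number of classes is at most $CV\log(NVL)\le C2^\ell L^2$. Choose one representative from each class.

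For $s\ge1$ both smoothed functions vanish. For $s\in[0,1]$ they only involve values on $[0,3]$, so
$$|\psi\star(g-g')|(s)\le\sum_q|c_q(g-g')|\,|\hat\psi(\pi q/2)| .$$
The terms with $|q|\le V$ contribute at most $1/(2N)$. For $|q|>V$ we have $|\hat\psi(\pi q/2)|\le(V/\pi|q|)^r$. This is immediate for $\rho_\ell$ and $\rho_{\ell-1}$. For $\kappa_\ell/\mu_\ell$ it follows from $\kappa_\ell'=\rho_\ell-\rho_{\ell-1}$ and $\mu_\ell\pi|q|/2\ge2$. Since $|c_q(g-g')|\le L/4$, these terms contribute at most $LV\pi^{-r}/2\le1/(2N)$.
\end{proof}

\subsection{Error at the design points}

Fix a deterministic set $J\supseteq J_*$. Let $\Lambda_j=-\log F_j$ on $[0,\infty)$, with values in $[0,\infty]$. It is non-increasing and vanishes on $[1,\infty)$. Define $\Lambda(t|\x)$ and $\Phi_J(\Lambda)$ by the same formulas as for $f$, with $0\cdot\infty=0$. Then $F(t|\x)=e^{-\Lambda(t|\x)}$ for $t\ge m_J(\x)$. Put
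$$h_J(f,\x)=\int_{m_J(\x)}^{m_J(\x)+1}\big(e^{-f(t|\x)/2}-e^{-\Lambda(t|\x)/2}\big)^2dt .$$

\begin{lemma}\label{key}
With probability at least $1-\delta$, every $f\in\K^J$ satisfies
$$\sum_kh_J(f,\x_k)\le\Phi_J(f)-\min_{\K^J}\Phi_J+C\big(dL^3+\log(1/\delta)\big).$$
\end{lemma}
\begin{proof}
Write $m_k=m_J(\x_k)$, $z_k=\max\{y_k,m_k\}$ and $\E_k=\E(\,\cdot\mid\F_{k-1})$. Then $z_k\in[m_k,m_k+1]$, and $\E_k\one[z_k\le t]=F(t|\x_k)$ for $t\ge m_k$. Let
$$D_k(t)=f(t|\x_k)-\Lambda(t|\x_k),\qquad Z_{k\ell}(f)=\frac1{2\mu_\ell}\int\kappa_\ell(t-z_k)D_k(t)\,dt .$$
Note that $D_k(t)=0$ for $t\ge m_k+1$. The variable $Z_{k\ell}$ is almost surely finite, because $\E_k\int_{z_k}^\infty\Lambda(t|\x_k)dt=\int_{m_k}^{m_k+1}F\log(1/F)\,dt\le1$. By $\log u\le u-1$ and Jensen's inequality for the probability density $\kappa_\ell/\mu_\ell$,
\begin{equation}\label{jensen}
\mu_\ell\log\E_ke^{-Z_{k\ell}}\le\E_k\int\kappa_\ell(t-z_k)\big(e^{-D_k(t)/2}-1\big)dt .
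\end{equation}
The right side is finite, since $\E_k\big(\one[z_k\le t]e^{-D_k(t)/2}\big)=\sqrt{F(t|\x_k)}\,e^{-f(t|\x_k)/2}\le1$.

The part of $Z_{k\ell}$ that depends on $f$ is
$$\frac12\sum_{j\in J}\big((\kappa_\ell/\mu_\ell)\star f_j\big)(z_k-x_{kj}),\qquad\text{where }z_k-x_{kj}\ge0 .$$
Replacing each $f_j$ by its representative in $\K_\ell$ therefore changes $Z_{k\ell}$ by at most $d/(2N)$, whatever the values of $z_k$ and $\x_k$. The same is then true of $\log\E_ke^{-Z_{k\ell}}$. Apply Lemma~\ref{mart}(a) to every $\ell$ and every element of $\K_\ell^J$. With probability at least $1-\delta$, for all $\ell$ and all $f\in\K^J$,
$$-\sum_kZ_{k\ell}\le\sum_k\log\E_ke^{-Z_{k\ell}}+\Gamma_\ell,\qquad\Gamma_\ell=Cd2^\ell L^2+\log\frac{n+1}\delta+d .$$
Multiply by $\mu_\ell$, use \eqref{jensen}, and sum over $\ell$. By \eqref{part} the kernels add up to $\one[z_k\le t]$ wherever $D_k(t)\ne0$. Abbreviating $F=F(t|\x_k)$ and $f=f(t|\x_k)$, we obtain
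$$-\frac12\sum_k\int_{z_k}^{m_k+1}D_k\,dt\le\sum_k\int_{m_k}^{m_k+1}\big(\sqrt F\,e^{-f/2}-F\big)dt+\Gamma,$$
where $\Gamma=\sum_\ell\mu_\ell\Gamma_\ell\le C(dL^3+\log(1/\delta))$. Rearrange this as
$$2\sum_k\int_{m_k}^{m_k+1}\big(F-\sqrt F\,e^{-f/2}\big)dt\le\sum_k\int_{z_k}^{m_k+1}D_k\,dt+2\Gamma,$$
and add $\sum_k\int_{m_k}^{m_k+1}(e^{-f}-F)\,dt$ to both sides. The result is
\begin{equation}\label{basic}
\sum_kh_J(f,\x_k)\le\Phi_J(f)-\Phi_J(\Lambda)+2\Gamma .
\end{equation}

It remains to compare $\Lambda$ with an element of $\K^J$. Let $f^\circ_j$ equal $\min\{L,\Lambda_j(i/K)\}$ on the cell $[(i-1)/K,i/K)$. Then
$$\min\{L,\Lambda(t+1/K\,|\,\x)\}\le f^\circ(t|\x)\le\Lambda(t|\x).$$
The upper bound controls the first term of \eqref{resid}. The lower bound gives $e^{-f^\circ(t|\x)}\le F(t+1/K\,|\,\x)+1/N$. Hence $\Phi_J(f^\circ)\le\Phi_J(\Lambda)+N(1/K+1/N)\le\Phi_J(\Lambda)+2$. Together with \eqref{basic} this proves the lemma.
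\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For $J\supseteq J_*$ let $\pi_J(\x)=\P(\bm a\otimes\x<m_J(\x))$, where $\bm a$ has the true law. For each such $J$ apply Lemma~\ref{key}, and apply Lemma~\ref{mart}(b) to the indicators $\one[y_k<m_J(\x_k)]$, each with failure probability $2^{-d-1}\delta$. All the conclusions then hold for the random set $\hat J$, whose indicators vanish by construction. Thus, with probability at least $1-\delta$,
\begin{equation}\label{two}
\sum_k\big(h_{\hat J}(\hat f,\x_k)+\pi_{\hat J}(\x_k)\big)\le C\big(dL^3+\log(1/\delta)\big).
\end{equation}
Now $\hat F(t|\x)=0$ for $t<m_{\hat J}(\x)$, and $F(t|\x)=0$ for $t<m_{J_*}(\x)$. Both equal $1$ for $t\ge m_{\hat J}(\x)+1$. It follows that
\begin{equation}\label{Hh}
H(\x)\le h_{\hat J}(\hat f,\x)+\pi_{\hat J}(\x)\qquad\text{whenever }m_{\hat J}(\x)\le m_{J_*}(\x)+1 .
\end{equation}
This condition holds at every design point, since $m_{\hat J}(\x_k)\le y_k\le m_{J_*}(\x_k)+1$.
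\end{proof}

\subsection{Error at new points}

To recover individual entries we need accuracy at points that could have occurred but did not. Let $\nu_k$ be the conditional law of $\x_k$ given $\F_{k-2}$, with $\F_{-1}$ trivial. For i.i.d.\ data and the natural filtration, every $\nu_k$ is the common law of the design points.

\begin{theorem}\label{new}
In Problem~\ref{prob}, with probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
$$\sum_{k=1}^N\int\min\{H(\x),R\}\,\nu_k(d\x)\le CR\log^4N\,\big(d\log^3N+\log(1/\delta)\big).$$
\end{theorem}
\begin{proof}
Fix $J\supseteq J_*$. We first show that, with probability at least $1-\delta$, every $f\in\K^J$ satisfies
\begin{equation}\label{transfer}
\sum_k\int h_J(f,\x)\,\nu_k(d\x)\le CL^4\Big(\sum_kh_J(f,\x_k)+dL^2+\log(1/\delta)\Big).
\end{equation}
Suppress $\x$, write $m=m_J(\x)$ and $h=h_J(f,\x)$, and regard $f$ and $\Lambda$ as non-increasing functions of $t\ge m$. Let $[u]=\min\{u,2L\}$, and define
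$$W=e^{-f}+e^{-\Lambda},\qquad B_\ell=[\rho_\ell\star f]-[\rho_\ell\star\Lambda],\qquad Q_\ell=\int_m^{m+1}W\,(B_\ell-B_{\ell-1})^2dt .$$
The weight $W$ is non-decreasing, and every $B_\ell$ vanishes for $t\ge m+1$. We have $B_0=0$, and we write $B=B_{n+1}=[f]-[\Lambda]$.

\emph{Step 1: $h\le(n+1)\sum_{\ell=1}^{n+1}Q_\ell+1/N$.} Truncation changes $e^{-f/2}-e^{-\Lambda/2}$ by at most $1/N$. If $B\ne0$, then $\min\{f,\Lambda\}<2L$. The mean value theorem therefore gives $|e^{-f/2}-e^{-\Lambda/2}|\le\frac12\sqrt W|B|+1/N$, and so $h\le\int WB^2+1/N$. Now use $B=\sum_\ell(B_\ell-B_{\ell-1})$ and Cauchy--Schwarz.

\emph{Step 2: $Q_\ell\le CL^2(h+1/N)$.} Every $t$ falls into at least one of three cases.
\begin{itemize}
\item Both $f(t)$ and $\Lambda(t)$ are at most $2L$. There is then no truncation to the right of $t$, so $B_\ell(t)=(\rho_\ell\star B)(t)$. By Jensen's inequality and the monotonicity of $W$, we get $WB_\ell^2\le\rho_\ell\star(WB^2)$ at $t$.
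\item Both exceed $L$. Then $WB_\ell^2\le8L^2/N$.
\item One exceeds $2L$ and the other is at most $L$. Then $|B_\ell|\le2L\le2|B|$.
\end{itemize}
Integrating gives $\int WB_\ell^2\le5\int WB^2+8L^2/N$. With $u=|f-\Lambda|$ we have $|B|\le2L\min\{u,1\}$ and $(e^{-f/2}-e^{-\Lambda/2})^2\ge\frac12W(1-e^{-u/2})^2$. Hence $\int WB^2\le CL^2h$, and the step follows.

\emph{Step 3: concentration of $Q_\ell$.} Let $w=2^{2-\ell}$, and let $g$ be $f$ or $\Lambda$. Both $[\rho_\ell\star g](t)$ and $[\rho_{\ell-1}\star g](t)$ lie between $[g(t+w)]$ and $[g(t)]$. The integral of $[g(t)]-[g(t+w)]$ over $t\ge m$ is at most $2Lw$. Since $|B_\ell-B_{\ell-1}|\le4L$, we get
$$\int_m^{m+1}(B_\ell-B_{\ell-1})^2dt\le64L^22^{-\ell}.$$
The weight $W$ depends on $f$ without smoothing, and we remove this dependence by linearity. For $t\ge m$ we have $e^{-f(t|\x)}=\P(\bm\alpha\otimes\x\le t)$, where $\bm\alpha$ is a random vector in $\{0,1/K,\dots,1\}^J$ whose law depends on $f$ but not on $\x$. So $Q_\ell$ is the corresponding average of the quantities
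$$Q^{\bm\alpha}_\ell=\int_m^{m+1}\big(\one[\bm\alpha\otimes\x\le t]+F(t|\x)\big)(B_\ell-B_{\ell-1})^2dt\ \in\ [0,\,128L^22^{-\ell}].$$
Replacing each $f_j$ by its representative in $\K_\ell$ changes $Q_\ell^{\bm\alpha}$ by at most $CLd/N$. Apply Lemma~\ref{mart}(b), with $\mathcal G_k=\F_{k-1}$, to every $\ell$, every grid vector $\bm\alpha$ and every element of $\K_\ell^J$. At level $\ell$ there are at most $\exp(Cd2^\ell L^2)$ choices. After averaging over $\bm\alpha$ we find that, with probability at least $1-\delta$, for all $\ell$ and $f$,
$$\sum_k\int Q_\ell\,d\nu_k\le2\sum_kQ_\ell(\x_k)+CdL^4+CL^22^{-\ell}\log\frac{n+1}\delta .$$
Sum over $\ell$, and apply Step 1 on the left and Step 2 on the right. Since $n+1\le CL$, this proves \eqref{transfer}.

Lemma~\ref{mart}(b) also gives $\sum_k\int\pi_J\,d\nu_k\le2\sum_k\pi_J(\x_k)+2\log(1/\delta)$. Take a union bound over the at most $2^d$ sets $J$, and combine these two inequalities with \eqref{two}. Finally, $\min\{H,1\}\le h_{\hat J}+\pi_{\hat J}$ at every $\x$, because $\pi_{\hat J}(\x)=1$ when the condition in \eqref{Hh} fails.
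\end{proof}

\subsection{Optimality of the rate}

\begin{theorem}\label{lower}
Let $N\ge d$. There is a deterministic design such that every estimator of the functions $F(\cdot|\x_k)$ has $\E\sum_kH(\x_k)\ge Rd/72$ for some laws on $\{0,R\}$. This remains true if the maximizing indices are revealed.
\end{theorem}
\begin{proof}
Let $x_{kj}=0$ if $j\equiv k\pmod d$, and $x_{kj}=-2R$ otherwise. The maximizing index is then known in advance. Let $\P(a_j=0)=p_j=1-\P(a_j=R)$, where the $p_j$ are drawn independently and uniformly from $[0,1]$. We see $n_j\ge1$ samples of $a_j$, and at the corresponding design points $F(t|\x_k)=p_j$ on $[0,R)$. The expected posterior variance of $p_j$ is $1/(6(n_j+2))$. By \eqref{loss}, the Bayes risk is at least $\frac R4\sum_jn_j/(6(n_j+2))\ge Rd/72$.
\end{proof}

\subsection{Hardness with a shared delay}

Suppose that in Example~\ref{procs} we log finishing times rather than starting times. The computation time of processor $i$ is then common to all entries of row $i$, and \eqref{prod} fails. This changes the computational problem.

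We use the \emph{hypergraphic planted clique conjecture} \cite{lz}, for randomized tests. Fix $u\ge2$ and $0<\tau<1/2$. Consider the random $u$-uniform hypergraph on $d$ vertices with edge probability $1/2$, and the same hypergraph with a clique planted on a random set of $\lfloor d^{1/2-\tau}\rfloor$ vertices. The conjecture says that for every polynomial-time test between the two, the sum of the error probabilities has limit inferior greater than $1/2$.

\begin{theorem}\label{hard}
Assume this conjecture, and fix $0<\epsilon<1/2$ and $\lambda\ge0$. Consider $y_k=b_k+\bm c\otimes\x_k$ with a deterministic design, an unknown $\bm c\in\{0,1\}^d$, and i.i.d.\ $b_k$ with a known law on $[0,R-1]$. Let $F(\cdot|\x_k)$ be the distribution function of $y_k$. No polynomial-time algorithm returns, for every such instance, step functions $\hat F(\cdot|\x_k)$ with
$$\sum_kH(\x_k)\le Rd^\lambda N^{1/2-\epsilon}$$
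with probability at least $2/3$.
\end{theorem}
\begin{proof}
Take $\tau=\epsilon/2$, $u>2(\lambda+1)/\epsilon$ and $w=\lfloor d^{1/2-\tau}\rfloor$. Let $N=\binom du$, $M=\lceil2\log_2N\rceil$ and $R=M+1$. For each $u$-subset $I$ of the vertices, let $\x_I$ be $0$ on $I$ and $-1$ elsewhere. We turn edge indicators into responses, in the manner of the reductions in \cite{bbh}. Let $g$ have the law $\P(g=i)=2^{-i-1}$ for $i\ge0$, and put $b=\max\{0,M-g\}$. If $I$ is an edge, let $y_I$ be a fresh copy of $b$. Otherwise let $y_I=M+1$.

Suppose a clique $T$ is planted, and set $c_j=\one[j\notin T]$. Then $\bm c\otimes\x_I=\one[I\not\subseteq T]$. For $I\subseteq T$ the response has the law of $b$. For other $I$ it has the law of $\max\{0,M+1-g\}$, which is within $2^{-M}$ of the law of $b+1$ in total variation. So the data are within $o(1)$ of an instance of the model.

On $[M,M+1)$ the function $F(\cdot|\x_I)$ equals $1$ if $I\subseteq T$, and $1/2$ otherwise. Run the supposed algorithm, and mark $I$ if the average of $\hat F(\cdot|\x_I)$ on this interval exceeds $3/4$. If the mark disagrees with whether $I\subseteq T$, then $H(\x_I)\ge1/64$. With probability $2/3-o(1)$, the number of disagreements is therefore at most
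$$64Rd^\lambda N^{1/2-\epsilon}=o\Big(\tbinom{w-1}{u-1}\Big),$$
by the choice of $u$. In that case $T$ is exactly the set of vertices that lie in more than $\frac12\binom{w-1}{u-1}$ marked sets. Accept if this set is a clique of size $w$. Without planting, such a clique exists with probability $o(1)$. The errors sum to at most $1/3+o(1)$, which contradicts the conjecture.
\end{proof}

\section{System identification}

Consider \eqref{system} with a fixed $\x(0)\in\R^d$ and i.i.d.\ matrices $A(k)$. Suppose that the entries have admissible laws $F_{ij}$, and that each row has a finite entry. Given $\x(0),\dots,\x(N)$, apply Algorithm~\ref{alg} to each row $i$, with $\x_k=\x(k-1)$ and $y_k=x(k)_i$. Write $\hat F_{ij}$ for the fitted laws and $H_i$ for the error \eqref{loss} of row $i$.

Two things can hide an individual law. First, small values of an entry may never attain the maximum. To measure this, define the \emph{visibility}
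$$v_{ij}(s)=\frac1N\sum_{k=2}^N\P\Big(a_{il}(k)+x(k-1)_l\le s+x(k-1)_j\ \text{ for all }l\ne j\ \Big|\ \x(k-2)\Big).$$
This is the predicted fraction of steps at which entry $(i,j)$ would attain the maximum if it had the value $s$. It is non-decreasing in $s$, and plays the part of Hook's evidence count \cite[Section~3]{hook}.

Second, if two coordinates are always equal, then only the product of the two corresponding distribution functions in a row can be identified. We say that coordinate $j$ is \emph{$(\sigma,\gamma)$-excited}, for $0<\sigma\le R$ and $\gamma>0$, if the following holds almost surely at every step. Given $\x(k-1)$, two independent copies of $x(k)_j$ differ by at least $\sigma$ with probability at least $\gamma$. For example, suppose the finite entries of row $j$ have densities bounded by $\beta$. Then $x(k)_j$ has conditional density at most $d\beta$, and we can take $\sigma=1/(4d\beta)$ and $\gamma=1/2$.

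\begin{theorem}\label{orbit}
Let $\Delta=d\log^3N+\log(1/\delta)$.
\begin{enumerate}
\item[(a)] Suppose the entries within each row are independent. With probability at least $1-\delta$, for every $i$,
$$\frac1N\sum_{k=1}^NH_i\big(\x(k-1)\big)\le\frac{CR\Delta}N .$$
\item[(b)] Suppose all entries are independent. With probability at least $1-\delta$, for every $i$ and every $(\sigma,\gamma)$-excited $j$,
$$\int_0^Rv_{ij}(s)\Big(\sqrt{\hat F_{ij}(s)}-\sqrt{F_{ij}(s)}\Big)^2ds\le\frac C\gamma\Big(\frac R\sigma\Big)^2\,\frac{R\Delta\log^4N}N .$$
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is Theorem~\ref{main} with failure probability $\delta/d$ for each row.

For (b), work on the event that the bound of Theorem~\ref{new} holds for every row, and treat the fitted laws as fixed. For $k\ge2$, the measure $\nu_k$ is the law of $\x(k-1)$ given $\x(k-2)$. It is a product measure, because the rows of $A$ are independent. Draw $\x$ from $\nu_k$, and form $\x'$ by redrawing coordinate $j$ independently. Put $z=x_j-x_j'$, $p=\sqrt{\hat F_{ij}}$, $q=\sqrt{F_{ij}}$ and
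$$\hat g(s)=\prod_{l\ne j}\sqrt{\hat F_{il}(s+x_j-x_l)},\qquad g(s)=\prod_{l\ne j}\sqrt{F_{il}(s+x_j-x_l)} .$$
The integrands of $H_i(\x)$ and $H_i(\x')$ at $t=s+x_j$ are the squares of
$$e(s)=\hat g(s)p(s)-g(s)q(s),\qquad e'(s)=\hat g(s)p(s+z)-g(s)q(s+z).$$

Suppose $z\ge\sigma$ and $s\ge0$. By construction $p(s)>0$, so $\theta=p(s)/p(s+z)$ lies in $(0,1]$. The combination $e-\theta e'$ eliminates $\hat g$ and equals $g(s)\big(\theta q(s+z)-q(s)\big)$. Therefore
$$g(s)\big(p(s)-q(s)\big)=e(s)-\theta e'(s)+\theta g(s)\big(p(s+z)-q(s+z)\big).$$
Since $g$ is non-decreasing, the function $\phi=g\,|p-q|$ satisfies
$$\phi(s)\le|e(s)|+|e'(s)|+\phi(s+z).$$
It vanishes on $[R,\infty)$, so iterating at most $\lceil R/z\rceil\le2R/\sigma$ times removes the last term. Take norms in $L^2[0,R]$ and use $|e|,|e'|\le1$. This gives
\begin{equation}\label{edge}
\one[z\ge\sigma]\int_0^Rg^2(p-q)^2ds\le8\Big(\frac R\sigma\Big)^2\big(\min\{H_i(\x),R\}+\min\{H_i(\x'),R\}\big).
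\end{equation}

Now average over $\x$ and $\x'$. Given $x_j$, the variables $\one[z\ge\sigma]$ and $g(s)^2$ are independent, and both conditional means are non-decreasing in $x_j$. By Chebyshev's association inequality and the symmetry of $z$,
$$\E\big(\one[z\ge\sigma]g(s)^2\big)\ge\P(z\ge\sigma)\,\E g(s)^2\ge\frac\gamma2\,\E g(s)^2 .$$
Here $\E g(s)^2$ is the $k$th summand in the definition of $v_{ij}(s)$. Both $\x$ and $\x'$ have law $\nu_k$. Summing the averaged form of \eqref{edge} over $k$ and applying Theorem~\ref{new} completes the proof.
\end{proof}

Part (b) gives $L^2$ error of order $N^{-1/2}\log^{7/2}N$ for $F_{ij}$ on any interval where $v_{ij}$ stays bounded below, with the other parameters fixed.

Part (a) is optimal up to the logarithmic factor for $N\ge d\ge2$. To see this, let $\lfloor d/2\rfloor$ coordinates form a cycle with zero delays, started at $(0,-2R,\dots,-2R)$. They run through the design of Theorem~\ref{lower}. Let each remaining coordinate depend on these alone, through independent entries in $\{0,R\}$. The proof of that theorem then gives $\E\sum_{i,k}H_i(\x(k-1))\ge R\lfloor d/2\rfloor\lceil d/2\rceil/72$ for some such system.

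Because the design in Problem~\ref{prob} is arbitrary, Theorem~\ref{main} also covers controlled event graphs with memory,
$$\x(k)=A_1(k)\otimes\x(k-1)\oplus\dots\oplus A_m(k)\otimes\x(k-m)\oplus B(k)\otimes\bm u(k).$$
The observed input $\bm u(k)$ may be any real feedback from the past. We need the matrices to be drawn afresh at each step, with independent admissible entries within each row of $[A_1,\dots,A_m,B]$ and at least one finite entry per row. The bound in (a) then holds with $md+\dim\bm u$ in place of $d$.

Gaussian entries can be treated by clipping. Suppose their means lie in $[0,R_0]$ and their standard deviations are at most $\sigma_0$. With probability $1-\delta$, all draws lie in a known interval of length $R_0+C\sigma_0\sqrt{\log(Nd/\delta)}$. After a shift, our results apply to the laws clipped to that interval, with an extra failure probability $\delta$.

\section{Discussion}

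When delays are independent within a row, a max-plus product becomes an ordinary sum of shifted functions $-\log F_j$. Their additivity makes identification convex, and their shift structure makes it almost as accurate as a parametric fit. This does not conflict with Hook's NP-hardness theorem. We minimize a different residual, and his additive Gaussian model is a shared delay model, which our positive results do not cover.

Several questions remain. We do not know the right power of $\log N$ in Theorem~\ref{main}, or the right dependence on $R/\sigma$ in Theorem~\ref{orbit}(b). Our bounds are for integrated error, and we make no claim about uniform error in $t$. For a shared delay of unknown law, Theorem~\ref{hard} leaves room for an efficient method with total error of order $\sqrt N$, and it would be useful to find one. Unobserved transitions also create dependence within rows, and we have not treated them. Finally, we have not tested Algorithm~\ref{alg} numerically, and its running time can probably be reduced.

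\end{document}
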